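\documentclass{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{A short convergence proof for pivoted Cholesky on Lipschitz kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jeong, Townsend, and Wang proved that the Cholesky algorithm with complete pivoting converges uniformly at the rate $\mathcal O(n^{-1/d})$ for a positive definite kernel on a compact domain in $\R^d$ that is Lipschitz along the diagonal. We derive their theorem from a one-line identity, obtained by taking a second difference of the partial factorization. The proof needs no reordering of pivots, inverse kernel matrix, Hilbert space, or entropy estimate. It bounds the residual by $2L$ times the separation distance of the pivots, where $L$ is the Lipschitz constant. This is half the original bound, and the factor $2$ cannot be lowered. The same identity gives the fill distance bound for arbitrary pivots and the rate $\mathcal O(n^{-2/d})$ for kernels with a Lipschitz derivative.
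\end{abstract}

\maketitle

\section{Introduction}

The pivoted Cholesky algorithm approximates a kernel by a short sum of rank-one terms, each built from one slice of the current error. It is a standard tool for compressing covariance kernels, and its greedy version is known in kernel interpolation as the P-greedy method. This paper gives an elementary explanation of why it converges when the kernel has little smoothness.

Let $\Omega\subset\R^d$ be a nonempty set contained in a ball of radius $R$. Let $K:\Omega\times\Omega\to\R$ be symmetric and positive semidefinite (PSD), meaning that every matrix $[K(x_i,x_j)]$ is PSD. Starting from $R_0=K$, step $k$ picks a \emph{pivot} $z_k\in\Omega$ with $R_{k-1}(z_k,z_k)>0$ and sets
\begin{equation}\label{eq:step}
c_k(x)=\frac{R_{k-1}(x,z_k)}{\sqrt{R_{k-1}(z_k,z_k)}},\qquad R_k(x,y)=R_{k-1}(x,y)-c_k(x)c_k(y).
\end{equation}
After $n$ steps we have the partial factorization
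\begin{equation}\label{eq:factorization}
K(x,y)=R_n(x,y)+\sum_{k=1}^n c_k(x)c_k(y),
\end{equation}
whose error is $\|R_n\|_\infty=\sup_{x,y\in\Omega}|R_n(x,y)|$. \emph{Complete pivoting} takes $z_k$ to be any maximizer of $R_{k-1}(x,x)$, and stops if the residual is zero. We say that $K$ is \emph{Lipschitz along the diagonal} if\footnote{Under this condition the maximizers exist whenever $\Omega$ is compact. Indeed, $K(y,y)$ is then Lipschitz in $y$, hence bounded, and Cauchy--Schwarz gives $|K(x,y)-K(x',y)|^2\le 2L\|x-x'\|K(y,y)$. So $K$ and all the residuals are continuous. Compactness has no other role below.}
\begin{equation}\label{eq:lipschitz}
|K(x,x)-K(x,y)|\le L\|x-y\|,\qquad x,y\in\Omega.
\end{equation}
The separation distance and the fill distance of $Z_n=\{z_1,\dots,z_n\}$ are
\[
q_{Z_n}=\min_{1\le i<j\le n}\|z_i-z_j\|,\qquad h_{Z_n}=\sup_{x\in\Omega}\min_{z\in Z_n}\|x-z\|.
\]

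Convergence rates for complete pivoting were first obtained under stronger assumptions: for $C^2$ kernels~\cite{DSW}, for analytic kernels~\cite{TT}, and for translation invariant kernels~\cite{SH}. Jeong, Townsend, and Wang~\cite[Lem.~3.1 and Thm.~3.2]{JTW} showed that~\eqref{eq:lipschitz} is enough. For a positive definite kernel on a compact domain, their main theorem states that
\begin{equation}\label{eq:JTW}
\|R_n\|_\infty\le 4Lq_{Z_n}\le\frac{8LR}{n^{1/d}-1},\qquad n\ge2.
\end{equation}
The second inequality is a comparison of volumes. The substance lies in showing that the residual stays small near a pivot, however many steps come before or after it. We know of three existing routes to~\eqref{eq:JTW} or to its rate.
\begin{enumerate}
\item \emph{Reordering the pivots.} The proof in~\cite{JTW} first estimates the residual after a single step. It then uses the formula for $R_n$ in terms of $[K(z_i,z_j)]^{-1}$ to see that the order of the pivots is irrelevant. Finally, for each $x$, it runs the algorithm again with the pivot nearest to $x$ moved to the front.
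\item \emph{Projecting in a Hilbert space.} One constructs a feature map with $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$ and identifies~\eqref{eq:step} with the Gram--Schmidt process. This shows that $R_n(x,x)$ is the squared distance from $\varphi(x)$ to the span of the $\varphi(z_i)$; see~\cite{Shabat} for an account. The best approximation property then gives $R_n(x,x)\le\|\varphi(x)-\varphi(z_i)\|^2$. This inequality is well known. It is used, for example, by Engel, Mannor, and Meir~\cite{EMM} together with a packing argument, and by Albrecht and Iske~\cite{AI}.
\item \emph{Estimating entropy numbers.} Karvonen and Santin~\cite[Sec.~4.3]{KS} recover the rate, on more general metric spaces, from the entropy numbers of the absolutely convex hull of $\varphi(\Omega)$. They build on~\cite{LS,SWH}.
\end{enumerate}

\subsection{Our contributions}
We show that the required estimate can be read directly from~\eqref{eq:factorization}, with no other description of the residual.

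\subsection*{Contribution 1}
We prove~\eqref{eq:JTW} with both constants halved (Theorem~\ref{thm:main}). The proof rests on the identity
\begin{equation}\label{eq:identity}
K(x,x)-2K(x,z)+K(z,z)=R_n(x,x)+\sum_{k=1}^n\big(c_k(x)-c_k(z)\big)^2,\qquad x\in\Omega,\ z\in Z_n,
\end{equation}
which is checked by substituting~\eqref{eq:factorization} on the left. This substitution replaces all three steps of route (1). It also replaces the feature map, the identification with Gram--Schmidt, and the best approximation property in route (2).

The simplification is in the derivation. The inequality that results is the known one from route (2), which would give the same constants, and in that language~\eqref{eq:identity} is Pythagoras' theorem in the Newton basis~\cite{PS}. The remaining plan, to bound the error by the separation distance and then compare volumes, is that of~\cite{JTW} and goes back to De Marchi, Schaback, and Wendland~\cite{DSW}.

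\subsection*{Contribution 2}
The left side of~\eqref{eq:identity} involves only $K$, so extra smoothness can be used without differentiating a residual. One application of the mean value theorem gives the $\mathcal O(n^{-2/d})$ rate of~\cite[Sec.~5]{JTW}, with a smaller constant and with no lower bound on the diagonal of $K$ (Theorem~\ref{thm:smooth}).

\subsection{Structure of the paper}
Sections~\ref{sec:fill} and~\ref{sec:complete} contain the whole proof of the main theorem. The later sections apply the same identity to other pivoting strategies (Section~\ref{sec:other}), smoother kernels (Section~\ref{sec:smooth}), and matrices (Section~\ref{sec:matrix}). Section~\ref{sec:conclusion} concludes.

\section{An error bound for arbitrary pivots in terms of fill distance}\label{sec:fill}

We begin with two textbook properties of Cholesky elimination, proved here for completeness.

\begin{lemma}\label{lem:basic}
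Let $K$ be a symmetric PSD kernel. For any choice of pivots:
\begin{enumerate}
\item[(a)] $R_n(x,z)=0$ for all $x\in\Omega$ and $z\in Z_n$;
\item[(b)] $R_n$ is PSD, and $\|R_n\|_\infty=\sup_{x\in\Omega}R_n(x,x)$ is nonincreasing in $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:step}, every residual is symmetric and $R_k(\cdot,z_k)=0$. If $R_{k-1}(\cdot,z)=0$, then $c_k(z)=0$, and so $R_k(\cdot,z)=0$.

(b) If $R_{k-1}$ is PSD, then Cauchy--Schwarz for its bilinear form gives
\[
\Big(\sum_i u_iR_{k-1}(x_i,z_k)\Big)^2\le R_{k-1}(z_k,z_k)\sum_{i,j}u_iu_jR_{k-1}(x_i,x_j)
\]
for all finite families $x_i\in\Omega$, $u_i\in\R$. This says that $R_k$ is PSD. Hence $R_n(x,y)^2\le R_n(x,x)R_n(y,y)$, so the norm is the supremum of the diagonal, from which each step subtracts a square.
\end{proof}

For a symmetric kernel $A$, define the second difference
\[
\Delta A(x,y)=A(x,x)-2A(x,y)+A(y,y).
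\]
Adding~\eqref{eq:lipschitz} for the pairs $(x,y)$ and $(y,x)$ gives
\begin{equation}\label{eq:delta}
\Delta K(x,y)\le 2L\|x-y\|.
\end{equation}
As noted in~\cite[Sec.~2]{JTW}, Lipschitz constants are awkward to follow through a Cholesky step. The second difference is easy to follow, because each step lowers it by a square.

\begin{lemma}\label{lem:key}
For any choice of pivots, $R_n(x,x)\le\Delta K(x,z)$ for all $x\in\Omega$ and $z\in Z_n$.
\end{lemma}

\begin{proof}
Apply $\Delta$ to~\eqref{eq:factorization}. Since $R_n(x,z)=R_n(z,z)=0$, we get
\[
\Delta K(x,z)=R_n(x,x)+\sum_{k=1}^n\big(c_k(x)-c_k(z)\big)^2\ge R_n(x,x).\qedhere
\]
\end{proof}

The fill distance bound~\cite[Thm.~2.3]{JTW} follows, with $2L$ in place of $4L$.

\begin{theorem}\label{thm:fill}
Let $K$ be a symmetric PSD kernel satisfying~\eqref{eq:lipschitz}. For any choice of $n\ge1$ pivots,
\[
\|R_n\|_\infty\le 2Lh_{Z_n}.
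\]
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:key}, take $z$ to be a pivot nearest to $x$. Then use~\eqref{eq:delta} and Lemma~\ref{lem:basic}(b).
\end{proof}

\section{Convergence of the Cholesky algorithm under complete pivoting}\label{sec:complete}

Under complete pivoting each pivot value equals the norm of the current residual. It is therefore enough to apply Lemma~\ref{lem:key} to a pair of pivots.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$ lie in a ball of radius $R$, and let $K$ be a symmetric PSD kernel on $\Omega$ satisfying~\eqref{eq:lipschitz}. After $n\ge2$ steps with complete pivoting,
\[
\|R_n\|_\infty\le 2Lq_{Z_n}\le\frac{4LR}{n^{1/d}-1}.
\]
\end{theorem}

\begin{proof}
Write $q=q_{Z_n}=\|z_j-z_i\|$ with $i<j\le n$. By Lemma~\ref{lem:basic}(b), the choice of $z_j$, Lemma~\ref{lem:key}, and~\eqref{eq:delta},
\begin{equation}\label{eq:chain}
\|R_n\|_\infty\le\|R_{j-1}\|_\infty=R_{j-1}(z_j,z_j)\le\Delta K(z_j,z_i)\le 2Lq.
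\end{equation}
The $n$ open balls of radius $q/2$ about the pivots are disjoint and lie in a ball of radius $R+q/2$. Thus $n(q/2)^d\le(R+q/2)^d$, that is,
\begin{equation}\label{eq:packing}
q\le\frac{2R}{n^{1/d}-1}.
\end{equation}
Together, \eqref{eq:chain} and~\eqref{eq:packing} prove the theorem.
\end{proof}

In matrix terms, \eqref{eq:chain} expresses the fact that a Cholesky factor is triangular. Write $[K(z_i,z_j)]=CC^\top$ with $C_{ik}=c_k(z_i)$. The squared distance between rows $i$ and $j$ of $C$ is $\Delta K(z_i,z_j)$. For $i<j$ we have $C_{ij}=0$, so this squared distance is at least $C_{jj}^2$, the $j$th pivot value.

The factor $2$ in the bounds $2Lh_{Z_n}$ and $2Lq_{Z_n}$ cannot be replaced by a smaller absolute constant. Take $K(x,y)=e^{-L|x-y|}$ on $[-1,1]$, which is positive definite and satisfies~\eqref{eq:lipschitz}. Its diagonal is constant, so complete pivoting may choose $z_1=0$. Then $R_1(x,x)=1-e^{-2L|x|}$, and it may choose $z_2=1$. Since $R_1(-1,1)=0$, the second step leaves the value at $(-1,-1)$ unchanged. Therefore
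\[
\|R_2\|_\infty=1-e^{-2L},\qquad h_{Z_2}=q_{Z_2}=1,
\]
and $(1-e^{-2L})/L\to2$ as $L\to0$. We do not claim that the constant in~\eqref{eq:packing} is optimal.

\section{Other pivoting strategies}\label{sec:other}

The pivoting rule entered the proof only through the equality in~\eqref{eq:chain}. This lets us recover~\cite[Cors.~4.1 and~4.2]{JTW}, again with half the constants.

\subsection{Maximum volume pivoting}
For a finite set $S\subset\Omega$, let $V(S)=\det[K(s,t)]_{s,t\in S}$. The set $Z_n$ has \emph{locally maximal volume} if exchanging one of its points for a point of $\Omega\setminus Z_n$ never increases $V$. A global maximizer of $V$ among $n$-point sets has this property.

\begin{corollary}
Let $K$ be symmetric and strictly positive definite and satisfy~\eqref{eq:lipschitz}. If $n\ge2$ and $Z_n$ has locally maximal volume, then the bounds of Theorem~\ref{thm:main} hold.
\end{corollary}

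\begin{proof}
Let $x\notin Z_k$. By~\eqref{eq:factorization} and Lemma~\ref{lem:basic}, the kernel matrix on $z_1,\dots,z_k,x$ equals $CC^\top$, where $C$ is lower triangular with diagonal $c_1(z_1),\dots,c_k(z_k),R_k(x,x)^{1/2}$. Hence
\[
R_k(x,x)=V(Z_k\cup\{x\})/V(Z_k)>0.
\]
So distinct points can serve as pivots in any order, and the diagonal of $R_n$, which determines $\|R_n\|_\infty$, does not depend on that order. Number the pivots so that $z_n$ belongs to a closest pair. By the same formula with $k=n-1$, local maximality says that $z_n$ maximizes $R_{n-1}(x,x)$. Thus~\eqref{eq:chain} holds with $j=n$. The bound~\eqref{eq:packing} holds for any $n$ distinct points of $\Omega$.
\end{proof}

\subsection{Approximate complete pivoting}
A pivot that is within a fixed factor of the maximum costs only that factor in the bound.

\begin{corollary}
Let $K$ be a symmetric PSD kernel satisfying~\eqref{eq:lipschitz}, and let $0<\delta\le1$. If $R_{k-1}(z_k,z_k)\ge\delta\|R_{k-1}\|_\infty$ at every step, then for $n\ge2$,
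\[
\|R_n\|_\infty\le\frac{2Lq_{Z_n}}{\delta}\le\frac{4LR}{\delta(n^{1/d}-1)}.
\]
\end{corollary}

\begin{proof}
Replace the equality in~\eqref{eq:chain} by $\|R_{j-1}\|_\infty\le\delta^{-1}R_{j-1}(z_j,z_j)$.
\end{proof}

\section{Error bounds for kernels with extra smoothness}\label{sec:smooth}

For a smoother kernel, only the estimate~\eqref{eq:delta} changes. Let $\partial_1^jK$ denote the partial derivative of $K$ in the $j$th coordinate of its first argument.

\begin{theorem}\label{thm:smooth}
Let $\Omega$ be a convex subset of a ball of radius $R$, and let $K$ be a symmetric PSD kernel on $\Omega$. Suppose that $K(\cdot,y)$ is differentiable for each $y$ and that
\[
|\partial_1^jK(x,y)-\partial_1^jK(x,x)|\le L_1\|x-y\|,\qquad x,y\in\Omega,\quad 1\le j\le d.
\]
Then $\|R_n\|_\infty\le\sqrt d\,L_1h_{Z_n}^2$ for any choice of $n\ge1$ pivots. With complete pivoting and $n\ge2$,
\[
\|R_n\|_\infty\le\sqrt d\,L_1q_{Z_n}^2\le\frac{4\sqrt d\,L_1R^2}{(n^{1/d}-1)^2}.
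\]
\end{theorem}

\begin{proof}
Fix $x,y\in\Omega$ and put $f=K(\cdot,x)-K(\cdot,y)$. For $w$ on the segment from $x$ to $y$, adding and subtracting $\partial_1^jK(w,w)$ gives
\[
|\partial^jf(w)|\le L_1\big(\|w-x\|+\|w-y\|\big)=L_1\|x-y\|.
\]
By the mean value theorem,\footnote{If $\Omega$ is open, as in~\cite[Lem.~5.1]{JTW}, it is enough that the partial derivatives exist. Join $x$ to $y$ by an axis-parallel staircase in $\Omega$ that is monotone in each coordinate and stays within distance $\varepsilon$ of the segment. Its length is at most $\sqrt d\,\|x-y\|$, and $|\partial^jf|\le L_1(\|x-y\|+2\varepsilon)$ along it. Apply the mean value theorem on each edge and let $\varepsilon\to0$.}
\[
\Delta K(x,y)=f(x)-f(y)\le\sqrt d\,L_1\|x-y\|^2.
\]
Use this in place of~\eqref{eq:delta} in the proofs of Theorems~\ref{thm:fill} and~\ref{thm:main}.
\end{proof}

The corresponding constant in~\cite[Thm.~5.3]{JTW} is $\sqrt d\,(2L_1+L_0^2/K_{\min})$, where $L_0$ is a Lipschitz constant of $K$ in its first argument and $K_{\min}=\min_xK(x,x)$ is assumed positive. The term $L_0^2/K_{\min}$ comes from differentiating the first residual, a step that is no longer needed.

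\section{A consequence for matrices}\label{sec:matrix}

Theorem~\ref{thm:main} allows $\Omega$ to be finite, so it contains the matrix bound~\cite[Cor.~6.1]{JTW} as a special case.

\begin{corollary}
Let $A$ be an $m\times m$ symmetric positive definite matrix, and put $G_A=\max_{i\ne j}|A_{ii}-A_{ij}|/|i-j|$. For $2\le n\le m$, the approximation $A_n$ produced by $n$ Cholesky steps with complete pivoting satisfies
\[
\max_{i,j}|(A-A_n)_{ij}|\le\frac{2(m-1)G_A}{n-1}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\Omega=\{1,\dots,m\}\subset\R$, $K(i,j)=A_{ij}$, $L=G_A$, and $R=(m-1)/2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Each Cholesky step subtracts a square from the second difference of the residual, and when one argument is a pivot that second difference is a diagonal entry. With a comparison of volumes, this proves the $\mathcal O(n^{-1/d})$ rate for kernels that are Lipschitz along the diagonal and the $\mathcal O(n^{-2/d})$ rate for kernels with a Lipschitz derivative. Like the proof in~\cite{JTW}, the argument compares each point with a single pivot, so it does not reach the faster rates known for smoother kernels~\cite{SH,KS}.

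\end{document}
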